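# JAMMING AND CONVERGENCE OF THE DOUBLE-TRUST REGION METHOD FOR MINIMIZATION SUBJECT TO BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-trust region method of Coleman and Li enforces bounds by shortening exact trust region steps and adjusting the radius. Its convergence theory assumes that every feasible point is nondegenerate. We ask what happens otherwise. For every choice of its parameters, the method with exact Hessians can converge to a nonstationary point of a strictly convex quadratic in two variables. For some ordinary parameter values it does so from an open set of starting points. Nonstationary limits satisfying a transversality condition are avoided almost surely, under every randomized radius update with bounded densities, if and only if $\gamma_2(1-\beta)\le1$. Here $\gamma_2$ is the largest expansion factor and $\beta$ is the acceptance level. We then restrict a step of radius $\Delta$ to a fraction $\omega(\Delta)$ of the distance to the bounds that the scaling ignores. Under two monotonicity conditions on $\omega$, this gives first-order convergence for all $C^1$ problems with compact level sets and bounded model Hessians if and only if $\int_0^1dt/\omega(t)=\infty$.

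**Key words.** trust region method, interior-point method, bound constraints, degeneracy, jamming

**AMS subject classifications.** 65K05, 90C30, 90C51

## 1. Introduction.

This paper concerns interior trust region methods for the problem

$$\min_{x\in\Re^n}f(x),\qquad l\le x\le u, \tag{1.1}$$

where $l<u$ and some bounds may be infinite. We write $\mathcal F$ for the feasible set, $g$ for the gradient of $f$, and $H$ for its Hessian.

Coleman and Li [4] introduced two such methods. Both minimize a quadratic model over an ellipsoid and shorten the result to keep it strictly feasible. They differ in their response to a poor shortened step. The practical method takes another step, for instance along the scaled gradient. The *double-trust region method* only reduces the radius, so that one mechanism controls both nonlinearity and feasibility.

The convergence proof for the double-trust region method [4, Theorems 3.4 and 3.5] assumes that $g_i(x)\ne0$ at every feasible point where $x_i$ is at a bound. This is far stronger than strict complementarity at a solution: it forces $g_i$ to keep one sign on an entire facet. We ask whether the radius can enforce the bounds without this assumption. The answer has four parts.

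- As it stands, the method can fail. With exact Hessians and any parameter values, it can converge to a nonstationary point near any *turning point* (Definition 2.2). Such points occur in strictly convex quadratic problems. For some ordinary parameter values the failure occupies an open set (Theorems 3.4 and 3.5).
- With exact Hessians, a failure at a *transversal* point can survive random perturbation of the radii exactly when $\gamma_2(1-\beta)>1$ (Theorems 3.5 and 3.7).
- One more acceptance test, governed by a modulus $\omega$, gives first-order convergence for $C^1$ problems with compact level sets and bounded model Hessians. Neither nondegeneracy nor transversality is needed. The test works exactly when $\omega$ satisfies Osgood's condition (Theorems 3.8 and 3.9).
- No choice of radii gives an iteration bound that is uniform over starting points and well-conditioned problems, even nondegenerate ones (Proposition 4.1).

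Later trust region methods with this scaling (e.g., [1, 2, 5, 11]) obtain global convergence by constructing a step with a fraction of the Cauchy decrease, and the line search method in [3] uses reflections. Heinkenschloss, Ulbrich, and Ulbrich [6] showed that the scaling and the shortening of steps cause difficulty near a degenerate *solution*. They, and later Kanzow and Klug [7], restored fast local convergence by changing the scaling and projecting the step. That is the closest work to ours. The failure studied here occurs away from the solution, which may itself be nondegenerate. We know of no convergence result or counterexample for the double-trust region method beyond [4].

Convergence to a nonstationary point through ever shorter steps is classical for feasible direction methods [13]. For other interior methods, see Mascarenhas [8] and Wächter and Biegler [12]. The proof of Theorem 3.8 is a discrete form of Osgood's uniqueness argument for differential equations [10].

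The methods are described in §2 and analyzed in §3. Two explicit problems are examined in §4.

Throughout, $\|\cdot\|$ is the Euclidean norm. The subscript $k$ counts iterations and $i$ denotes a component. We drop $k$ when discussing a single iteration.

## 2. Trust region methods that adjust only the radius.

The scaling of [4] takes account of one bound for each variable.

DEFINITION 2.1. *At $x\in\mathcal F$, the* visible bound *of variable $i$ is $u_i$ if $g_i<0$, and $l_i$ if $g_i\ge0$. The other bound, denoted by $b_i$, is* hidden. *If the visible bound is finite, $|v_i|$ is its distance from $x_i$ and $c_i=|g_i|$. Otherwise $|v_i|=1$ and $c_i=0$.*

Set

$$D=\operatorname{diag}(|v|^{-1/2}),\qquad C=D\operatorname{diag}(c)D,\qquad \hat g=D^{-1}g,\qquad w=-D^{-2}g.$$

The vectors $\hat g$ and $w$ are continuous on $\mathcal F$. They vanish exactly at the first-order points of (1.1), which we call *stationary*. Given a symmetric matrix $B$ and a radius $\Delta$, let $p$ be a global solution of

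$$\min\Big\{\psi(s)=g^Ts+\tfrac12s^T(B+C)s\ :\ \|Ds\|\le\Delta\Big\}. \tag{2.1}$$

With $\hat M=D^{-1}BD^{-1}+\operatorname{diag}(c)$, the optimality conditions [9] give a $\lambda\ge0$ such that $(\hat M+\lambda I)Dp=-\hat g$ and $\lambda(\Delta-\|Dp\|)=0$. In components,

$$(\lambda+c_i)p_i=-|v_i|(g+Bp)_i. \tag{2.2}$$

Let $\alpha\in(0,\infty]$ be the stepsize along $p$ to the boundary. For a direction $d$, let $\psi^*[d]$ be the least value of $\psi$ among the multiples of $d$ that respect both the bounds and the trust region. Write $\psi^*[p]=\psi(\tau^*p)$. The trial step is

$$s=\tau p,\qquad \tau=\theta\tau^*. \tag{2.3}$$

Here $\theta=1$ if $x+\tau^*p\in\operatorname{int}(\mathcal F)$. Otherwise $\theta\in[\theta_l,1)$ and $1-\theta\le\chi_\theta\|p\|$, for fixed positive constants $\theta_l$ and $\chi_\theta$.

We use the following assumptions.

(AS.1) $f$ is $C^1$ near $\mathcal F$, and $\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact.

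(AS.2) The matrices $B_k$ are bounded.

(AS.3) $f$ is $C^2$ near $\mathcal F$, and $B_k=H(x_k)$.

Note that (AS.1) and (AS.3) imply (AS.2).

### 2.1. The double-trust region method.

Figure 2.1 restates Algorithm 1 of [4].

> **Algorithm 1.** Let $0<\mu,\beta<\eta<1$, $0<\gamma_1<1<\gamma_2$, $x_0\in\operatorname{int}(\mathcal F)$, and $\Delta_0>0$.
>
> For $k=0,1,\dots$
>
> 1. Stop if $\hat g_k=0$. Otherwise compute $p_k$ and $s_k$ from (2.1) and (2.3).
> 2. Compute
> $$\rho_k^c=\frac{\psi_k(s_k)}{\psi_k^*[w_k]},\qquad \rho_k^f=\frac{f(x_k+s_k)-f(x_k)+\frac12s_k^TC_ks_k}{\psi_k(s_k)}.$$
> 3. The iteration is *successful* if $\rho_k^f>\mu$ and $\rho_k^c>\beta$. It is *very successful* if, in addition, both ratios are at least $\eta$.
> 4. Set $x_{k+1}=x_k+s_k$ if the iteration is successful, and $x_{k+1}=x_k$ if not.
> 5. Choose $\Delta_{k+1}/\Delta_k$ in $(0,\gamma_1]$ if the iteration is unsuccessful, in $[1,\gamma_2]$ if it is very successful, and in $[\gamma_1,1]$ otherwise.

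FIG. 2.1. *The double-trust region method.*

Finite termination counts as $\hat g_k\to0$. We say that the method *jams at* $\bar x$ if $x_k\to\bar x$ and $\bar x$ is nonstationary. A *visit* is a maximal block of consecutive iterations at the same point.

We single out two ways of carrying out step 5.

- In the *fixed-factor version*, the three factors are $\gamma_1$, $\gamma_2$, and $1$, respectively. When a step-back is needed, $\theta$ is a fixed continuous function of $(x,p)$, such as $\max\{\theta_l,1-\|p\|\}$.
- In a *randomized version*, the factor is random. Conditionally on the history up to and including $x_{k+1}$, it has a density bounded by a constant $K$. The density may depend on that history.

Call $i$ a *degenerate index* at $x$ if $x_i$ is at a bound and $g_i(x)=0$. The number $(Hw)_i$ is the rate at which $g_i$ changes along the scaled steepest descent direction.

DEFINITION 2.2. *A nonstationary point of $\mathcal F$ is* transversal *if $(Hw)_i\ne0$ for every degenerate index $i$. It is a* turning point *if*

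(i) *exactly one variable $x_i$ is at a bound;*

(ii) *$g_i=0$, and all other components of $g$ are nonzero;*

(iii) *$(Hw)_i>0$ if $x_i=l_i$, and $(Hw)_i<0$ if $x_i=u_i$.*

At a turning point, a hidden bound is about to become visible. The model anticipates this and steers toward the bound, while the scaling does not yet guard against it.

### 2.2. A test for the hidden bounds.

The largest fraction of the distance to a hidden bound that $p$ would use is

$$\sigma=\max\Big\{0,\ \max_{i:\,|b_i|<\infty}\frac{p_i}{b_i-x_i}\Big\}.$$

A *modulus* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. *Algorithm 1$(\omega)$* is Algorithm 1 with one change: a successful iteration must also satisfy

$$\sigma_k\le\omega(\Delta_k). \tag{2.4}$$

The test costs $O(n)$ operations, and its failure only reduces the radius. A constant $\omega$ gives an ordinary fraction-to-the-boundary test.

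## 3. Convergence properties.

We begin with two lemmas that apply to both algorithms. Theorems 3.4, 3.5, and 3.7 concern Algorithm 1, and Theorems 3.8 and 3.9 concern Algorithm 1$(\omega)$.

Let $h=\Delta/\|\hat g\|$, and let $\delta$ be the smaller of $1$ and the distance from $x$ to the boundary of $\mathcal F$.

LEMMA 3.1. *Let $f$ be $C^1$, and let $\mathcal K\subset\mathcal F$ be a compact set with no stationary point. As $\Delta\to0$, uniformly for $x\in\mathcal K\cap\operatorname{int}(\mathcal F)$ and bounded $B$,*

(a) *$\lambda=1/h+O(1)$, $p$ is unique, $p=hw+O(h^2)$, and $p_i=-(1+O(h))\,h|v_i|(g+Bp)_i$;*

(b) *$1/\alpha=\max\{\sigma,O(h)\}$ and $\sigma=O(h^2/\delta)$; moreover, $p_i$ can point toward its hidden bound only if $g_i=O(h)$;*

(c) *$\tau^*=\min\{1,\alpha\}$, $\rho^c=(1+O(h))\tau^*$, and $\rho^f=1+o(1)$.*

*Proof.* The matrix $\hat M$ is bounded and $\|\hat g\|\le(\|\hat M\|+\lambda)\Delta$. Hence $\lambda\to\infty$, so $p$ is unique and $\|Dp\|=\Delta$. It follows that $\lambda\Delta=\|\hat g\|+O(\Delta)$ and $Dp=-h\hat g+O(h^2)$. With (2.2), this proves (a).

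The fraction used of the distance to a finite visible bound is $|p_i|/|v_i|=O(h)$. If $p_i$ points toward the hidden bound, then $p_ig_i\ge0$, whereas $p_i(g+Bp)_i<0$ by (2.2). Thus both $|g_i|$ and $|(g+Bp)_i|$ are at most $|(Bp)_i|=O(h)$, and $p_i=O(h^2)$. This proves (b).

For $|t|\le1$, the derivatives of $\psi(tp)$ and $\psi(thw)$ with respect to $t$ are both $-h\|\hat g\|^2(1+O(h))$. Also $x+hw$ is feasible and $\theta=1-O(h)$. This gives the formulas for $\tau^*$ and $\rho^c$. The numerator of $\rho^f$ differs from $\psi(s)$ by

$$f(x+s)-f(x)-g^Ts-\tfrac12s^TBs=o(\tau h),$$

which completes (c). □

These estimates depend only on upper bounds for $\|g\|$, $\|v\|$, $\|B\|$, and $1/\|\hat g\|$, and, for $\rho^f$, on the modulus of continuity of $g$. Taking $\mathcal K=\{x_k\}$ shows that every visit is finite. This includes Algorithm 1$(\omega)$, since $\omega(\Delta)\ge\omega(1)\Delta$ for $\Delta\le1$.

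The next lemma contains the part of the argument in [4] that does not need nondegeneracy.

LEMMA 3.2. *Assume* (AS.1) *and* (AS.2). *For either algorithm, if $\hat g_k\not\to0$, then the method jams and $\sum_k\Delta_k<\infty$.*

*Proof.* By [4, Lemma 3.1 and (3.1)], there is a $\kappa>0$ such that every successful iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\kappa\|\hat g_k\|\min\{\Delta_k,\|\hat g_k\|\}.$$

Let $\bar x$ be a nonstationary limit point, and take a ball about $\bar x$ on which $\|\hat g\|$ is bounded away from zero. The radii of the successful iterations that start in this ball have a finite sum. Since $\|s_k\|=O(\Delta_k)$, the sequence cannot leave the ball after a sufficiently late and close approach to $\bar x$. Hence $x_k\to\bar x$.

The unsuccessful radii that directly follow a successful iteration $k$ sum to at most $\gamma_2\Delta_k/(1-\gamma_1)$. Therefore $\sum_k\Delta_k<\infty$. □

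Now let $\bar x$ be a turning point. After reordering, translating, and reflecting variables, we have $\bar x_1=l_1=0$ and $a=(Hw)_1(\bar x)>0$. Let $\bar v=u_1$ if $u_1$ is finite, and $\bar v=1$ otherwise. A *state* is a pair $(x,\Delta)$ with $x\in\operatorname{int}(\mathcal F)$ and $g_1(x)<0$. Define

$$\bar h=\frac{\Delta}{\|\hat g(\bar x)\|},\qquad \xi(x,\Delta)=\frac{-g_1(x)}{a\bar h},\qquad \zeta(x,\Delta)=\frac{x_1}{a\bar v\bar h^2},\qquad r(x,\Delta)=\frac{-p_1}{x_1}.$$

Multiplying the radius by $q$ divides $\xi$ by $q$ and $\zeta$ by $q^2$.

LEMMA 3.3. *Assume* (AS.3). *For states near $(\bar x,0)$, the step $p$ is a continuous function of the state and $\tau^*=1/\max\{1,r\}$. As $(x,\Delta)\to(\bar x,0)$ with $\xi$ bounded, uniformly in $\zeta$,*

$$r\zeta=1-\xi+o(1),\qquad \xi(x+s,\Delta)=\xi-\tau+o(1),\qquad \zeta(x+s,\Delta)=(1-\tau r)\zeta. \tag{3.1}$$

*If $r\ge1$, then $1-\tau r=1-\theta=O(\Delta)$.*

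*Proof.* No component of $g$ changes sign among these states. So the data of (2.1), and with them its unique solution, are continuous. Only the bound $x_1\ge0$ is within reach of $p$, which gives $\tau^*$.

By Lemma 3.1(a), $(g+Hp)_1=a\bar h(1-\xi+o(1))$, and hence $p_1=-a\bar v\bar h^2(1-\xi+o(1))$. This is the first relation. The second follows from $g_1(x+s)=g_1(x)+\tau\bar h(a+o(1))$. The remaining statements follow from the definitions. □

Such states are easy to produce. For $\xi_0$ in a compact subset of $(0,\infty)$, the point

$$x=\bar x-\xi_0\bar h\,w(\bar x)+\bar h^3e_1\quad\text{has}\quad \xi=\xi_0+o(1),\quad \zeta=O(\Delta). \tag{3.2}$$

The next two proofs share a convention. We fix a small $\epsilon>0$, and then a neighborhood of $(\bar x,0)$ in which all the error terms above are at most $\epsilon$. Each proof constructs a repeating cycle of iterations that reduces the radius by at least a fixed factor. The total displacement is then $O(\Delta_0)$. A run that starts close enough to $(\bar x,0)$ therefore stays in the neighborhood and converges to a nonstationary point.

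THEOREM 3.4. *Assume* (AS.3), *and let $\bar x$ be a turning point. For all values of $\mu,\beta,\eta,\gamma_1,\gamma_2$, there are pairs $(x_0,\Delta_0)$ from which the fixed-factor version of Algorithm 1 jams arbitrarily close to $\bar x$.*

*Proof.* Fix $\kappa\in(0,1-\eta)$ and let $\mathcal A=[1-\kappa,\,1-\kappa\gamma_1^3]$. Choose $m\ge1$ so that

$$q=\gamma_2\gamma_1^m\in(\kappa\gamma_1^2,\ \kappa\gamma_1].$$

Call a state *tight* if $\xi\le2$, $\zeta\le\epsilon$, and $\alpha\in\mathcal A$. By (3.1), any state with bounded $\xi$, $\zeta\le\epsilon$, and $\alpha\in\mathcal A$ has $\xi=1+O(\epsilon)$, and so is tight. A *tight arc* is a continuous family of tight states with a common radius, parametrized by a compact interval, on which $\alpha$ takes every value in $\mathcal A$.

Consider any continuous arc of states with a common radius, bounded $\xi$, and $\zeta\le\epsilon$. Suppose that $\xi\le\gamma_1+O(\epsilon)$ at one of its points and $\xi\ge1/\gamma_1-O(\epsilon)$ at another. By (3.1), $r\ge(1-\gamma_1-O(\epsilon))/\epsilon>1/\eta$ at the first point, and $r<0$ at the second. Hence $r$ maps some compact subinterval onto $\{1/\alpha:\alpha\in\mathcal A\}$. That subarc is tight. In particular, (3.2) provides an initial tight arc.

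Now apply the method to a tight arc of radius $\Delta$. Every step is very successful, because $\alpha\ge1-\kappa>\eta$. The new points depend continuously on the parameter, and

$$\xi(x+s,q\Delta)=\frac{1-\alpha}{q}+O(\epsilon)>0,\qquad \zeta(x+s,q\Delta)=O(\Delta)\,\zeta\le\epsilon.$$

At the two ends of $\mathcal A$, the quotient $(1-\alpha)/q$ is at least $1/\gamma_1$ and at most $\gamma_1$, respectively. So the states $(x+s,q\Delta)$ contain a tight subarc.

On this subarc, the method does arrive at the radius $q\Delta$. Each earlier trial radius $\gamma_2\gamma_1^j\Delta$, $0\le j<m$, has $\xi\le\gamma_1+O(\epsilon)$ and $\zeta\le\epsilon$. Thus $\alpha=O(\epsilon)$, and the trial is unsuccessful.

Repeating the construction gives nested compact parameter intervals. A parameter in their intersection gives a run that is tight at all the radii $q^j\Delta_0$. This run jams. □

That construction requires a precisely chosen start. The next one does not.

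THEOREM 3.5. *Assume* (AS.3), *and let $\bar x$ be a turning point. In each of the following cases, Algorithm 1 jams near $\bar x$ from every pair $(x_0,\Delta_0)$ in a nonempty open set.*

(a) *The fixed-factor version is used with $\gamma_1=1/4$, $\gamma_2=5/2$, $\beta\le0.18$, and $\eta\ge0.36$.*

(b) *The parameters satisfy $\gamma_2(1-\beta)>1$ and a suitable randomized version is used. Jamming then occurs for every outcome of the random choices.*

*Proof.* Write $\gamma=\gamma_2$. For $0<z<\gamma-1$, define

$$A(z)=\frac{z}{\gamma(\gamma-z)}\in(0,1),\qquad G(z)=z-\gamma A(z)=\frac{z(\gamma-1-z)}{\gamma-z}>0.$$

Let $U\subset(0,\gamma-1)$ be a compact interval on which $A>\beta$. Call a state *ready* if $\zeta<\epsilon$ and $\xi=1+z$ with $z\in\operatorname{int}(U)$. Ready states form an open set, which comes arbitrarily close to $(\bar x,0)$ by (3.2).

At a ready state $(x,\Delta)$ we have $r<0$, so $s=p$ and the iteration is very successful. By (3.1), the new point $x'$ satisfies

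$$\xi(x',\Delta)=z+O(\epsilon),\qquad \zeta(x',\Delta)=z+O(\epsilon).$$

Suppose the next radius is $(\gamma+O(\epsilon))\Delta$. Then

$$\alpha=\frac{z/\gamma^2}{1-z/\gamma}+O(\epsilon)=A(z)+O(\epsilon).$$

So the second step is shortened and successful. It leads to a point $x''$ with

$$\xi(x'',\Delta)=G(z)+O(\epsilon),\qquad \zeta(x'',\Delta)=O(\Delta). \tag{3.3}$$

It remains to show that the method returns to a ready state.

(a) Take $U=[0.8,1.17]$. There $0.188\le A\le0.352$, so the second step is successful but not very successful. The function $G$ is concave, with maximum $(\sqrt\gamma-1)^2$. Evaluating it at the ends of $U$ gives $0.290\le G\le0.338$ on $U$.

By (3.3), the trial radii $\frac52\Delta$ and $\frac58\Delta$ at $x''$ have $\xi\le0.55$ and $\alpha=O(\Delta)$. Both are unsuccessful. The next radius is $\frac5{32}\Delta$, and

$$\tfrac{32}5G(z)-1\in[0.856,\,1.164]\subset\operatorname{int}(U).$$

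Hence $(x'',\frac5{32}\Delta)$ is ready.

(b) As $z\uparrow\gamma-1$, we have $A(z)\to1-1/\gamma>\beta$ and $G(z)\to0$. Choose $U$ so that $A>\beta$ and $G<\gamma_1/2$ on $U$. Let $z_0$ be its midpoint and let $\gamma_0=\min_UG/(2\gamma^3)$. Draw the factor in step 5 uniformly from

- $[\gamma-\epsilon,\gamma]$ after a very successful iteration;
- $[1-\epsilon,1]$ after any other successful iteration;
- $[(1-\epsilon)q,q]$ after an unsuccessful iteration, where $q$ is the point of $[\gamma_0,\gamma_1]$ nearest to $\xi/(1+z_0)$.

These densities are uniformly bounded. The first trial radius at $x''$ lies between $(\gamma-O(\epsilon))\Delta$ and $\gamma^2\Delta$. By (3.3), it has $\gamma\gamma_0\le\xi\le\gamma_1/2$ and $\alpha=O(\Delta)$. The trial is therefore unsuccessful, and $q=\xi/(1+z_0)$. The next state has $\xi=1+z_0+O(\epsilon)$ and $\zeta=O(\Delta)$. It is ready, and its radius is at most $\Delta/2$. □

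All feasible points near a turning point are transversal, so these limits are transversal. We now show that the condition in (b) is necessary.

At an interior point $x$, consider each $i$ for which $b_i$ is finite, $g_i\ne0$, and $(Hw)_i\ne0$. The *critical radii* at $x$ are the at most $2n$ numbers

$$\|\hat g\|\,\frac{|g_i|}{|(Hw)_i|}\qquad\text{and}\qquad \|\hat g\|\left(\frac{|g_i|}{|(Hw)_i|}+\frac{|x_i-b_i|}{|w_i|}\right).$$

Given $\epsilon\in(0,1/6)$, call iteration $k\ge1$ *special* if $|\Delta_k/W-1|\le3\epsilon$, where $W$ is either $\gamma_2\Delta_{k-1}$ or a critical radius at $x_k$.

LEMMA 3.6. *Assume* (AS.1), (AS.3), *and $\gamma_2(1-\beta)\le1$. If Algorithm 1 jams at a transversal point, then any three sufficiently late consecutive visits contain a special iteration.*

*Proof.* Let $\bar x$ be the limit. Put $\tau_k=0$ for unsuccessful iterations, and let $t_k=\sum_{j\ge k}\tau_jh_j$. This is positive because visits are finite, and it tends to zero by Lemma 3.2. Lemma 3.1(a) gives

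$$x_k=\bar x-t_k\big(w(\bar x)+o(1)\big),\qquad g_k=g(\bar x)-t_k\big((Hw)(\bar x)+o(1)\big). \tag{3.4}$$

By Lemma 3.1(b), a late step can be shortened only by a hidden bound that is active at $\bar x$ and belongs to a degenerate index. Normalize the active bound of each degenerate index to $l_i=0$, and put $a_i=(Hw)_i(\bar x)\ne0$. By (3.4), this bound is eventually hidden if $a_i>0$ and eventually visible if $a_i<0$. Let $J$ be the set of degenerate indices with $a_i>0$. It is nonempty, since otherwise all late iterations would be very successful and $\Delta_k\not\to0$.

For $i\in J$ let $\bar v_i=\lim_k|v_{ki}|>0$, and set

$$Y_k=\min_{i\in J}\frac{x_{ki}}{a_i\bar v_i},\qquad Z_k=\frac{Y_k}{h_kt_k}.$$

Since $w_i(\bar x)=0$ for $i\in J$, (3.4) gives $Y_k=o(t_k)$. It also shows that two of the critical radii at $x_k$ are

$$(1+o(1))\|\hat g_k\|\,t_k\qquad\text{and}\qquad(1+o(1))\|\hat g_k\|\,(t_k+Y_k/t_k). \tag{3.5}$$

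A successful iteration has $\tau_k\ge\beta-o(1)$ and $\tau_kh_k=t_k-t_{k+1}$, so $h_k=O(t_k)$. Lemma 3.1(a) then gives

$$-p_{ki}=a_i\bar v_i\,h_k\big(h_k-t_k+o(t_k)\big),\qquad i\in J.$$

Call a successful iteration *full* if $\alpha_k>1$, and *truncated* otherwise. Using $\theta_k\to1$, we obtain

$$\text{full:}\qquad Y_{k+1}=Y_k+h_k\big(t_{k+1}+o(t_k)\big), \tag{3.6}$$

$$\text{truncated:}\qquad Y_k=\tau_kh_k\big(h_k-t_k+o(t_k)\big),\qquad Y_{k+1}=o(t_k^2). \tag{3.7}$$

We claim that

$$\limsup_kZ_k\le1/\gamma_2. \tag{3.8}$$

Fix $\kappa$ with $1/\gamma_2<\kappa<1/(\gamma_2-1)$, and suppose that $Z_k\ge\kappa$ for some sufficiently large $k$. Iteration $k$ is not truncated, since (3.7) would give

$$Z_k\le1-\tau_k+o(1)\le1-\beta+o(1)<\kappa.$$

If it is unsuccessful, then $Z_{k+1}\ge Z_k$. If it is full, then (3.6) and $h_{k+1}\le(\gamma_2+o(1))h_k$ give

$$Z_{k+1}\ge\frac{1+\kappa}{\gamma_2}-o(1)\ge\kappa.$$

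By induction, $Z_j\ge\kappa$ for all $j\ge k$, and every later successful iteration is full. For such an iteration, (3.6) gives $Y_{j+1}\ge Y_j$ if $t_{j+1}\ge t_j/2$, and $Y_{j+1}\ge Y_j/2$ in any case. So $Y_j/t_j$ is positive and nondecreasing. This contradicts $Y_j=o(t_j)$ and proves (3.8).

Let $k$ be a late full iteration. If $t_{k+1}\le\epsilon t_k$, then $h_k/t_k\in[1-\epsilon,1]$, so $k$ is special by (3.5). Otherwise (3.6) gives $Z_{k+1}\ge(1-o(1))h_k/h_{k+1}$. Then (3.8) forces $\Delta_{k+1}/\Delta_k\ge\gamma_2-o(1)$, so $k+1$ is special.

Next let $k<k'$ be late consecutive successful iterations, both truncated. If $t_{k+1}\le\epsilon t_k$, then (3.7) gives

$$h_k=t_k+\frac{Y_k}{t_k-t_{k+1}}+o(t_k),$$

so $k$ is special by (3.5). Otherwise $Y_{k'}=o(t_{k'}^2)$. Applying (3.7) at $k'$, where $Y_{k'}>0$ and $\tau_{k'}\ge\beta-o(1)$, we find $h_{k'}=(1+o(1))t_{k'}$. So $k'$ is special.

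Among three consecutive visits, either one of the first two ends with a full step, or both end with truncated steps. The lemma follows. □

THEOREM 3.7. *Assume* (AS.1), (AS.3), *and $\gamma_2(1-\beta)\le1$. For every randomized version of Algorithm 1, the probability of jamming at a transversal point is zero. In particular, if all nonstationary points of $\mathcal F$ are transversal, then $\hat g_k\to0$ almost surely.*

*Proof.* Take $\epsilon$ so small that $(1-3\epsilon)\gamma_2>1$. Consider any visit after the first, and condition on the history before its first radius is drawn. Its critical radii are then fixed.

Let $W$ be one of them. Given the past, the probability that $|\Delta_k/W-1|\le3\epsilon$ is at most $6K\epsilon W/\Delta_{k-1}$. It is zero unless $W/\Delta_{k-1}\le2\gamma_2$. Within the visit, each radius is at most $\gamma_1$ times its predecessor. These conditional probabilities therefore sum to at most

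$$12K\epsilon\gamma_2\Big(1+\frac1{1-\gamma_1}\Big).$$

The choice $W=\gamma_2\Delta_{k-1}$ can make only the first iteration of the visit special, and does so with probability at most $6K\epsilon\gamma_2$.

For small $\epsilon$, a visit thus contains a special iteration with conditional probability at most $1/6$. For three consecutive visits the bound is $1/2$. Hence, almost surely, infinitely many disjoint triples of consecutive visits contain no special iteration. Lemma 3.6 gives the first assertion, and Lemma 3.2 gives the second. □

For radius doubling, the threshold is $\beta=1/2$. We turn to Algorithm 1$(\omega)$, where no randomness, transversality, or second derivatives are required for global convergence.

THEOREM 3.8. *Let $\omega$ be a modulus such that*

$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{3.9}$$

(a) *Under* (AS.1) *and* (AS.2), *every run of Algorithm 1$(\omega)$ satisfies $\hat g_k\to0$.*

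(b) *Suppose also that* (AS.3) *holds and that $\omega(t)/t\to\infty$ as $t\to0$. Let $x_k$ converge to a stationary point with no degenerate index, at which $H$ is positive definite on the free variables. Then (2.4) holds for all large $k$.*

*Proof.* (a) Suppose not. By Lemma 3.2, the method jams and $\sum\Delta_k<\infty$, so Lemma 3.1 applies for large $k$. Below, $\chi$ denotes constants independent of $k$.

Let $k$ be a late successful iteration. If $\Delta_k\ge\delta_k$, then (2.4) gives

$$\sigma_k\le\omega(\Delta_k)\le\Delta_k\,\omega(\delta_k)/\delta_k.$$

If $\Delta_k<\delta_k$, then Lemma 3.1(b) gives $\sigma_k\le\chi\Delta_k$. Since $\omega(\delta_k)/\delta_k\ge\omega(1)$, in both cases

$$1/\alpha_k\le\chi\Delta_k\,\omega(\delta_k)/\delta_k.$$

Condition (3.9) implies $\omega(0+)=0$. So (2.4) and Lemma 3.1(b) also give $1/\alpha_k\le1/2$.

The step uses at most the fraction $1/\alpha_k$ of the distance to any bound. Therefore

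$$\delta_{k+1}\ge\delta_k/2,\qquad \delta_k-\delta_{k+1}\le\chi\Delta_k\,\omega(\delta_k).$$

These inequalities are trivial for unsuccessful iterations. As $\omega(\delta_k/2)\ge\omega(\delta_k)/2$, they imply

$$\int_{\delta_{k+1}}^1\frac{dt}{\omega(t)}\le\int_{\delta_k}^1\frac{dt}{\omega(t)}+2\chi\Delta_k.$$

The integrals are thus bounded, and (3.9) gives $\inf_k\delta_k>0$.

Now Lemma 3.1(b) yields $\alpha_k\to\infty$ and $\sigma_k=O(\Delta_k^2)$, while $\omega(\Delta_k)\ge\omega(1)\Delta_k$. So all late iterations are very successful, and the radius is eventually nondecreasing. This contradicts $\sum\Delta_k<\infty$.

(b) Near the limit, all active bounds are visible. The hidden bounds therefore stay a fixed distance away. Active variables have $|v_{ki}|\to0$ with $c_{ki}$ bounded away from zero, and free variables have $|v_{ki}|$ bounded away from zero. Hence $\hat M_k$ is eventually uniformly positive definite, and $\|D_kp_k\|\to0$. For large $k$,

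$$\sigma_k\le\chi\|D_kp_k\|\le\omega(\|D_kp_k\|)\le\omega(\Delta_k).\qquad\square$$

The modulus $\omega(t)=t\ln(e+1/t)$ satisfies both parts. It secures global convergence and leaves the method unchanged in the final approach to such a minimizer. The next theorem shows that constants, and powers $t^\kappa$ with $0<\kappa<1$, do not suffice.

THEOREM 3.9. *Let $\omega$ be a modulus for which (3.9) fails, and let $\mu,\beta,\eta,\gamma_1,\gamma_2$ be arbitrary. There are a $C^\infty$ function, strongly convex on $\mathcal F=[0,1]\times\Re$, and a pair $(x_0,\Delta_0)$ for which the fixed-factor version of Algorithm 1$(\omega)$ with exact Hessians jams.*

*Proof.* The function $\bar\omega=\min\{\omega,1/\beta\}$ is also a modulus for which (3.9) fails. Hence $t/\bar\omega(t)\to0$ as $t\to0$, and $\sum_m2^{-m}/\bar\omega(2^{-m})<\infty$. Choose $\ell_m\ge3$ with $\ell_m\to\infty$ and

$$\sum_m\frac{\ell_m2^{-m}}{\bar\omega(2^{-m})}<\infty. \tag{3.10}$$

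Put $\Lambda_m=\ell_0+\dots+\ell_{m-1}$. With $x=(y,t)$, we take

$$f(y,t)=\tfrac12y^2+\tfrac12(t-2)^2+y\varphi(t),$$

where $|\varphi|,|\varphi'|,|\varphi''|\le1/4$. Then $H\succeq\frac12I$ on $\mathcal F$. For $0\le t\le1$ and small radii, Lemma 3.1 gives $\rho^f\ge\eta$ uniformly over all such $\varphi$. The run is therefore determined by the values of $\varphi,\varphi',\varphi''$ at the visited points. We prescribe these values first and interpolate them afterward.

Start from $y_0=e^{-\Lambda_{m_0}}$, $t_0=0$, and $\Delta_0=2^{-m_0}$. Below, $o(1)$ refers to $m_0\to\infty$ and is uniform over the visits.

Suppose that visit $j$ takes place at $(y_j,t_j)$, that $0\le t_j\le1$, and that $y$ has decreased so far. Define $m=m(j)$ by

$$\Lambda_m\le\ln(1/y_j)<\Lambda_{m+1}.$$

Starting with the entering radius, multiply by $\gamma_1$ as often as needed to reach a value $R_j\le2^{-m}$. Since $m(j)$ is nondecreasing and success never reduces the radius, induction gives $\gamma_12^{-m}<R_j\le2^{-m}$. In particular, $y_j/R_j^3=o(1)$, because $\Lambda_m\ge3m$. Prescribe

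$$\varphi(t_j)=-2y_j,\qquad \varphi'(t_j)=d_j=\gamma_1^{1/2}(2-t_j)\frac{\bar\omega(R_j)\,y_j}{R_j^2},\qquad \varphi''(t_j)=0.$$

Then $g_1=-y_j$, so the bound $y\ge0$ is hidden. Consider a trial radius $\Delta\in[R_j,\gamma_22^{-m_0}]$. Lemma 3.1 gives $p_2=(1+o(1))\Delta$ and $\lambda=(1+o(1))(2-t_j)/\Delta$. By (2.2) and $R_j/\bar\omega(R_j)=o(1)$,

$$\sigma=\frac{1-y_j}{\lambda+1}\Big(\frac{d_jp_2}{y_j}-1\Big)=(1+o(1))\,\gamma_1^{1/2}\,\bar\omega(R_j)\Big(\frac{\Delta}{R_j}\Big)^2.$$

If $\Delta\ge R_j/\gamma_1$, it follows that $\sigma\ge(\gamma_1^{-1/2}-o(1))\bar\omega(\Delta)$. Then either (2.4) fails or $\rho^c\le\beta$. If $\Delta=R_j$, then $\sigma=(\gamma_1^{1/2}+o(1))\bar\omega(R_j)$, and both tests are passed. So the accepted radius is $R_j$.

Since $y_{j+1}=(1-\tau\sigma)y_j$ and $\tau\ge\beta-o(1)$, there is a constant $\kappa>0$ such that

$$\ln\frac1{y_{j+1}}\ge\ln\frac1{y_j}+\kappa\,\bar\omega(2^{-m}),\qquad \frac\beta2R_j\le t_{j+1}-t_j\le2R_j.$$

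Each value of $m$ thus serves at most $1+\ell_m/(\kappa\bar\omega(2^{-m}))$ visits. By (3.10), all partial sums of $\sum R_j$ are at most $1/2$ if $m_0$ is large. This keeps $t_j\le1$ and completes the induction. Moreover, $m(j)\to\infty$ and $(y_j,t_j)\to(0,\bar t)$ with $\bar t\le1$.

It remains to construct $\varphi$. Let $\Pi$ be a $C^\infty$ function supported in $[-1,1]$ and equal to $1$ near $0$. Set

$$\varphi(t)=\sum_j\big(-2y_j+d_j(t-t_j)\big)\,\Pi\Big(\frac{8\gamma_2(t-t_j)}{\beta R_j}\Big).$$

The supports are disjoint because $R_{j+1}\le\gamma_2R_j$. The $N$th derivative of the $j$th term is $O(y_jR_j^{-N-1})$. This tends to zero as $j\to\infty$ for every $N$, since $\Lambda_m/m\to\infty$. Thus the series and all its derivatives converge uniformly, and $\varphi\in C^\infty$. For $N\le2$ the same estimate gives the bound $1/4$ when $m_0$ is large.

Finally, $g_2(0,\bar t)=\bar t-2\ne0$. The limit is nonstationary. □

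## 4. Two examples.

The first example shows that turning points occur in very simple problems. Consider

$$\min\ x_1^2+x_1x_2+x_2^2-x_2,\qquad x_1\ge0. \tag{4.1}$$

The Hessian has condition number 3, and the minimizer $(0,\frac12)$ satisfies strict complementarity. The origin is the only point with a degenerate index. There $g=(0,-1)^T$ and $(Hw)_1=1$, so it is a turning point. All nonstationary points are therefore transversal, and Theorems 3.4, 3.5, and 3.7 apply. By Lemmas 3.1 and 3.2, a jam can occur only at a point with a degenerate index, hence at the origin.

Table 4.1 shows one cycle from Theorem 3.5(a), with $z=1$. The entries are limits as $\Delta_0\to0$, obtained from (3.1). We have not carried out numerical experiments.

TABLE 4.1. *One cycle for (4.1), with $\beta=0.1$, $\eta=0.75$, $\gamma_1=1/4$, $\gamma_2=5/2$.*

| $k$ | $\Delta_k/\Delta_0$ | $x_1/\Delta_0^2$ | $x_2/\Delta_0$ | $\rho_k^c$ | outcome |
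|---|---|---|---|---|---|
| 0 | 1 | 0 | −2 | 1 | very successful |
| 1 | 5/2 | 1 | −1 | 4/15 | successful |
| 2 | 5/2 | 0 | −1/3 | 0 | unsuccessful |
| 3 | 5/8 | 0 | −1/3 | 0 | unsuccessful |
| 4 | 5/32 | 0 | −1/3 | 1 | very successful |

The second example limits what any radius strategy can achieve, even one chosen with full knowledge of $f$. For large $N$, let $\nu=N^{-3}$ and $\phi_i(t)=\cos(Nt+2\pi i/3)$, and consider

$$\min\ f(y,t)=\tfrac12\sum_{i=1}^3\big(y_i-\nu(2+\phi_i(t))\big)^2+\tfrac12(t-1)^2,\qquad y\ge0. \tag{4.2}$$

The minimum value is zero. No feasible point has a degenerate index, since $g_i<0$ when $y_i=0$. On bounded sets, the Hessian tends to the identity as $N\to\infty$ and the third derivatives remain bounded.

PROPOSITION 4.1. *For (4.2) with $N$ sufficiently large, start from $y_i=\nu/10$ and $t=0$. Let $x_{k+1}=x_k+\tau_kp_k$ be strictly feasible, where $0\le\tau_k\le1$ and $p_k$ solves (2.1) with the exact Hessian and an arbitrary radius. Then $f(x_k)\ge0.9f(x_0)$ for all $k\le\sqrt N/60$.*

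*Proof.* Let $S=y_1+y_2+y_3$. Suppose that $0\le t\le1/20$ and $S\le\nu(0.3+12t)$, as is true initially. Then $y_i<\nu$ and $g_i<0$ for $i\le3$. Hence $D=I$ and $C=0$. Also $H=I+O(\nu N)$.

Put $q=1/(1+\lambda)$. From $p=-(H+\lambda I)^{-1}g$ we obtain $q/2\le p_4\le2q$ and

$$p_i=q\big(\nu(2+\phi_i+\phi_i'p_4)-y_i\big),\qquad i=1,2,3.$$

Since $\sum\phi_i=\sum\phi_i'=0$, we have $p_1+p_2+p_3\le6\nu q\le12\nu p_4$. The bound on $S$ is therefore preserved.

At every $t$, some $i$ has $\phi_i'\le-N/2$. If $p_4\ge12/N$, then for this $i$,

$$p_i\le q\nu(3-Np_4/2)\le-\nu Np_4^2/8.$$

Feasibility and $y_i<\nu$ then give $(\tau p_4)^2\le\tau p_4^2\le8/N$. So whether or not $p_4\ge12/N$, the step increases $t$ by at most $3/\sqrt N$.

By induction, $t\le1/20$ for $k\le\sqrt N/60$. Thus $f(x_k)\ge\frac12(0.95)^2$, while $f(x_0)=\frac12+o(1)$. □

In contrast, a single scaled gradient step from the same start, with radius 1, is feasible and reduces $f$ to $o(1)$.

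## 5. Conclusions.

The global nondegeneracy assumption cannot be dropped from the convergence theorem for the double-trust region method. This is so for every choice of parameters, even for strictly convex quadratics with exact Hessians. At transversal points, the inequality $\gamma_2(1-\beta)\le1$ determines whether every randomized version avoids the failure. We have not determined whether some randomized version avoids it at all nontransversal points of quadratic problems.

The idea behind the method can nevertheless be carried out. Under (AS.1) and (AS.2), radius reduction alone gives first-order convergence if the permitted fraction of the distance to the hidden bounds shrinks with the radius. For tests of the form (2.4), Osgood's condition states exactly how fast it must shrink. We make no claim about second-order conditions at degenerate limits.

Finally, Proposition 4.1 shows that the alternative step in the practical method of [4] does more than remove an assumption. Near the boundary, one scaled gradient step can achieve more than any fixed number of shortened exact trust region steps, however their radii are chosen.
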